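# Variance Reduction Saves Privacy Noise in Stochastic ADMM Only Below a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private stochastic ADMM algorithm (PS-ADMM) of Ding et al., each data provider runs $S$ noisy variance-reduced gradient steps on its $M$ records and sends an average of the iterates. The sampled part of a variance-reduced gradient shrinks as the algorithm converges. We ask whether the noise needed for differential privacy shrinks with it. We determine the least noise for one round, up to logarithmic factors, and find a phase transition at an explicit dimension $p^*$. Below $p^*$, the noise falls with the distance to the local solution until it reaches the full-batch level, which is proportional to $1/M$. Above $p^*$, a round that starts at the exact solution needs as much noise as one that starts anywhere. For local condition number $\kappa$, dimension $p$ and the smallest admissible step size, the transition occurs at $S=\tilde\Theta(\kappa^{4/3}\sqrt p)$. We also give a public noise schedule that makes the whole transcript private with inner loops of length $\tilde O(\sqrt p)$ for fixed condition numbers, and we show that no schedule removes the factor $\sqrt p$. The existing guarantee requires $\Omega(\epsilon M^2)$ steps.

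**Keywords:** Differential privacy · Distributed machine learning · Stochastic ADMM · Variance reduction · Lower bounds

## 1 Introduction

Hospitals and other holders of sensitive data often want a common model but cannot pool their records. The alternating direction method of multipliers (ADMM) lets each of them solve a local problem and send only the result to a server. These messages still depend on individual records, so they must be randomized, and the amount of noise limits the accuracy of the model.

Ding et al. [8] solve the local problem by the stochastic variance reduced gradient (SVRG) method [13] and add Gaussian noise to every gradient. For $G$-Lipschitz losses and $K$ rounds of $S$ steps, they obtain $(\epsilon,\delta)$-differential privacy with

$$\sigma^2=c\,\frac{G^2KS\ln(1/\delta)}{M^2\epsilon^2},\qquad\text{provided that }\ \epsilon\le c_1\frac{KS}{M^2}.\tag{1}$$

The argument follows Wang et al. [19] and uses the moments accountant [1]. It needs a number of steps quadratic in $M$. It also makes no use of variance reduction, since it bounds the three terms of the SVRG gradient separately.

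Yet the sampled record enters only through a difference $\nabla l(\boldsymbol v)-\nabla l(\tilde{\boldsymbol v})$, where $\tilde{\boldsymbol v}$ is the point at which the round started. Near convergence this difference should be small. This raises our question: *does variance reduction also reduce the noise needed for privacy?* The obstacle is a feedback. Noise moves $\boldsymbol v$ away from $\tilde{\boldsymbol v}$, which exposes the curvature of the sampled loss, which calls for more noise.

Several lines of work are related. Asi et al. [4], Arora et al. [3] and Murata and Suzuki [17] calibrate noise to the size of gradient differences, and they protect every step separately. Amplification by iteration [2,5,11] protects a last iterate and has been extended to ADMM [6,7]. Feldman et al. [10] show that an average can be much less private than a last iterate. Their example lets the iterate move freely for a while and then pins it down. Our lower bound borrows this device, which is the origin of a cube root in our formulas. Menart and Nikolov [16] prove dimension-dependent lower bounds on the gradient complexity of private optimization. To our knowledge, no earlier work gives matching bounds on the noise that SVRG needs.

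We obtain the following results.

- We give upper and lower bounds on the noise for one round of PS-ADMM, as a function of the distance from its starting point to the local solution. Outside a polylogarithmic window around $p^*$, they match in all parameters up to a logarithmic factor.
- We show that the benefit of variance reduction is all or nothing. For a round started at the solution, the least noise jumps by a factor proportional to $M$ across this window.
- We give a noise schedule, computed from public messages, that provides ordinary differential privacy from any starting point.
- We prove that if $S\ll\kappa\sqrt p$, no choice of noise levels for the rounds is both private and accurate.

Section 2 fixes the setting. Section 3 states the phase transition and the schedule, and Sect. 4 treats accuracy. Section 5 compares the bounds with earlier ones, and Sect. 6 concludes. All proofs are in the Appendix.

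## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

There are $N$ providers with $M$ records each. A record is a convex loss $l:\mathbb R^p\to\mathbb R$ that is $G$-Lipschitz and has a $\beta$-Lipschitz gradient. Let $f_i$ be the average loss of provider $i$. The goal is to minimize $\sum_i f_i(\boldsymbol x)+g(\boldsymbol x)$ for a convex regularizer $g$. Two datasets are neighbors if they differ in one record.

### 2.2 Preliminaries

**Differential Privacy.** Two laws $P,Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-differentially private if its outputs on neighbors are $(\epsilon,\delta)$-close. By advanced composition [9, Theorem 3.20], $K$ adaptively chosen $(\epsilon_1,\delta_1)$-close steps give transcripts that are close with parameters

$$\Big(\epsilon_1\sqrt{2K\ln(1/\delta')}+K\epsilon_1(e^{\epsilon_1}-1),\ \ K\delta_1+\delta'\Big)\qquad\text{for every }\delta'\in(0,1).$$

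**ADMM.** Fix a penalty $\rho>0$. In round $k$, provider $i$ sends an approximate minimizer $\boldsymbol x_i^{k+1}$ of $f_i(\boldsymbol v)+\frac\rho2\|\boldsymbol v-\boldsymbol w_i^k\|^2$, where $\boldsymbol w_i^k=\boldsymbol z^k-\boldsymbol\lambda_i^k/\rho$. The server sets

$$\boldsymbol z^{k+1}=\arg\min_{\boldsymbol z}\ g(\boldsymbol z)+\frac\rho2\sum_i\Big\|\boldsymbol x_i^{k+1}+\frac{\boldsymbol\lambda_i^k}\rho-\boldsymbol z\Big\|^2,\qquad \boldsymbol\lambda_i^{k+1}=\boldsymbol\lambda_i^k+\rho(\boldsymbol x_i^{k+1}-\boldsymbol z^{k+1}).$$

The local problem has smoothness $L=\beta+\rho$ and condition number $\kappa=L/\rho$. We assume $\rho\le\beta$.

### 2.3 One Round of PS-ADMM

We drop the indices $i$ and $k$. A round has an *anchor* $\tilde{\boldsymbol v}=\boldsymbol x_i^k$, a *center* $\boldsymbol w$ and an exact local solution $\boldsymbol v^\star$. Starting from $\boldsymbol v^0=\tilde{\boldsymbol v}$, it performs

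$$\boldsymbol v^s=\boldsymbol v^{s-1}-\eta\big[\nabla l_{m_s}(\boldsymbol v^{s-1})-\nabla l_{m_s}(\tilde{\boldsymbol v})+\nabla f(\tilde{\boldsymbol v})+\rho(\boldsymbol v^{s-1}-\boldsymbol w)\big]+\eta\sigma Z_s\tag{2}$$

for $s=1,\dots,S$. The indices $m_s$ are uniform, the $Z_s$ are standard Gaussian vectors, and all are independent. The message is

$$\boldsymbol x^+=\frac1S\sum_{s=1}^S\big[(1-\gamma)\boldsymbol v^{s-1}+\gamma\boldsymbol v^s\big].$$

The weights of [8] give $\gamma=2/(1-2\eta L)$. We allow any $\gamma\in[1,4]$, which includes the plain average.

Throughout, $c,C,C_0,C_1$ are positive absolute constants, with $C_0$ sufficiently large. We take $\epsilon\le1$ and $0<\delta\le M^{-2}$, put $r=4\ln(pKMN/\delta)$, and assume

$$\eta\le\frac{\rho}{C_0rL^2},\qquad \frac{C_0r}{\eta\rho}\le S\le\frac{\epsilon M}{50}.\tag{3}$$

The first two inequalities have the form of the conditions in [8, Theorem 3], with an extra logarithm. Here strong convexity comes from $\rho$, since a Lipschitz loss on $\mathbb R^p$ cannot supply it. The last inequality places us in the range of short inner loops. The notation $\tilde O,\tilde\Theta$ hides powers of $r$.

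**Lemma 1.** *Let $\|\tilde{\boldsymbol v}-\boldsymbol v^\star\|\le R$ and $0\le s\le S$. Each of the following holds with probability at least $1-e^{-r}$:*

$$\|\boldsymbol v^s-\tilde{\boldsymbol v}\|\le7R+3r\sigma\sqrt{\eta p/\rho},\tag{4}$$

$$\|\boldsymbol x^+-\boldsymbol v^\star\|\le C\Big(\frac1{\eta\rho S}+\sqrt{r\eta L\kappa}\Big)R+6r\sigma\sqrt{\eta p/\rho}.\tag{5}$$

*Proof.* See Appendix A.1.

### 2.4 Privacy Concerns

As in [8], the adversary sees every message. It therefore knows $\tilde{\boldsymbol v}$, $\boldsymbol w$ and $\boldsymbol x^+$, but it does not see the inner iterates. The next definition measures what a good anchor is worth.

**Definition 1.** *A round is private at radius $R$ if its messages on $D$ and $D'$ are $(\epsilon,\delta)$-close for all $\tilde{\boldsymbol v},\boldsymbol w$ and all neighbors $D,D'$ with $\|\tilde{\boldsymbol v}-\boldsymbol v^\star(D)\|\le R$.*

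Radius $\infty$ is ordinary differential privacy. Theorem 3 will show how the algorithm can maintain a valid finite radius by itself.

## 3 Noise Requirement of Distributed Stochastic ADMM

Define

$$\Gamma=\min\{\kappa,(\eta LS)^{1/3}\},\qquad p^*=\frac{\rho S}{\eta L^2\Gamma^2},\qquad \bar\sigma(x)=\frac{G\sqrt S}{M\epsilon}+\frac{\Gamma x}{\sqrt S}.$$

The first term of $\bar\sigma$ is the noise that $S$ full-batch steps would need. The second is the cost of hiding one sampled term of size $x$.

**Theorem 1 (Sufficient Noise).**

*(i) In every dimension, a round is private at every radius if $\sigma\ge C_1\sqrt r\,\bar\sigma(G)$.*

*(ii) If $p\le cp^*/r^3$, a round is private at radius $R$ if $\sigma\ge C_1\sqrt r\,\bar\sigma(\min\{G,LR\})$.*

*In both cases $\delta$ can be replaced by $3e^{-r}$.*

*Proof.* See Appendix A.3.

**Theorem 2 (Necessary Noise).** *Suppose that a round with noise $\sigma>0$ is private at radius $R\ge0$.*

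*(i) If $p\ge2$, then $\sigma\ge c\,\bar\sigma(\min\{G,LR\})/\sqrt r$.*

*(ii) If $p\ge Crp^*$, then $\sigma\ge c\,\bar\sigma(G)/\sqrt r$, even when $R=0$.*

*The hard instances have $\tilde{\boldsymbol v}=\boldsymbol w=0$.*

*Proof.* See Appendix A.4.

Up to logarithms, the two theorems say that a round is private exactly when

$$\sigma\gtrsim\frac{G\sqrt S}{M\epsilon}+\frac{\Gamma}{\sqrt S}\min\Big\{G,\ LR+L\sigma\sqrt{\eta p/\rho}\Big\}.$$

The noise appears on both sides, and its coefficient on the right is $\sqrt{p/p^*}$. Once this coefficient exceeds one, added noise increases the leak faster than it hides it. Privacy is then restored only when the Lipschitz bound caps the sampled term.

Below the critical dimension, each provider can keep a public bound $R_i^k$ on the error of its anchor and lower the noise accordingly. Fix $\theta\in(0,1/2]$ and put

$$\sigma_{\min}=\frac{4C_1rG\sqrt{KS}}{M\epsilon},\qquad \nu=6r\sigma_{\min}\sqrt{\eta p/\rho}.$$

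> **Algorithm 1.** PS-ADMM with a public noise schedule (provider $i$)
>
> 1. Set $R_i^0=\|\boldsymbol x_i^0-\boldsymbol w_i^0\|+G/\rho$.
> 2. For $k=0,\dots,K-1$:
>    - Run (2) with $\sigma=\sigma_{\min}+C_1\Gamma\sqrt{r/S}\,LR_i^k$ and send $\boldsymbol x_i^{k+1}$.
>    - After the server's update, set $R_i^{k+1}=\theta R_i^k+\nu+\|\boldsymbol w_i^{k+1}-\boldsymbol w_i^k\|$.

Only the noise level differs from [8]. Shrinking the noise together with a radius is in the spirit of iterative localization [10].

**Theorem 3 (Privacy of the Transcript).** *Assume (3) with $C_0/\theta^2$ in place of $C_0$ and $\epsilon/(4\sqrt{Kr})$ in place of $\epsilon$. Let $p\le c\theta^2p^*/r^3$. Then the transcript of Algorithm 1 is $(\epsilon,\delta)$-differentially private for every provider, whatever the server sends. Moreover, with probability at least $1-\delta$, every message $\boldsymbol x_i^{k+1}$ is within $\theta R_i^k+\nu$ of the exact local solution.*

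*Proof.* See Appendix A.5.

## 4 Convergence Analysis

We now take $\eta=C_0r/(\theta^2\rho S)$, the smallest step size that Theorem 3 allows. For constant $\theta$ and large $M$, its conditions then hold with

$$S=\tilde O\big(\kappa^2+\kappa^{4/3}\sqrt p\big),\qquad\text{and}\qquad \nu=\tilde O\Big(\frac{G\sqrt{Kp}}{\rho M\epsilon}\Big).$$

For smaller $\theta$, both bounds grow polynomially in $1/\theta$.

**Theorem 4 (Utility Bound).** *Assume the conditions of Theorem 3 and initialize all variables at zero. The following hold with probability at least $1-\delta$.*

*(i) If the center is held at $0$ and $\theta=1/2$, so that the algorithm is noisy SVRG on $f+\frac\rho2\|\cdot\|^2$, then $\|\boldsymbol x^K-\boldsymbol v^\star\|\le2^{-K}G/\rho+2\nu$.*

*(ii) Let $g=\frac{N\mu}2\|\cdot\|^2$, $\chi=\kappa(1+L/\mu)$ and $\theta=1/(16\chi^2)$. Then the global minimizer $\boldsymbol x^*$ satisfies*

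$$\|\boldsymbol z^K-\boldsymbol x^*\|\le\Big(1-\frac1{4\chi^2}\Big)^K\Big(\frac G\mu+\frac{2G}\rho\Big)+8\chi^2\nu.$$

*Proof.* See Appendix A.6.

For fixed condition numbers, $\tilde O(1)$ rounds of $\tilde O(\sqrt p)$ inner steps thus give excess risk $\tilde O(NpG^2/(\mu M^2\epsilon^2))$. The next theorem shows that no other schedule can avoid the factor $\sqrt p$.

**Theorem 5 (Arbitrary Schedules).** *Let $p\ge Cr(S/\kappa)^2$ and let $g$ be minimized at $0$. Let the noise level of each round be any positive function of the public history, and suppose that the transcript is $(\epsilon,\delta)$-differentially private for provider $i$. Then there is an instance with primal and dual solution $0$ on which, for every $k<K$, with probability at least $1/2$,*

$$\max\{\|\boldsymbol x_i^k\|,\|\boldsymbol w_i^k\|,\|\boldsymbol x_i^{k+1}\|\}\ge\frac{cG}{L\sqrt{\eta\rho S}}.$$

*Proof.* See Appendix A.7.

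## 5 Performance Analysis

Our comparison is analytical. When $\eta\rho S=\tilde\Theta(1)$ and $p\ge2$, Theorems 1 and 2 give the following noise levels for one round.

| Anchor | Inner loop | Least noise |
|---|---|---|
| Arbitrary | Any length allowed by (3) | $\tilde\Theta(\kappa^{1/3}G/\sqrt S)$ |
| Exact solution | $S\ll\kappa^{4/3}\sqrt p$ | $\tilde\Theta(\kappa^{1/3}G/\sqrt S)$ |
| Exact solution | $S\gg\kappa^{4/3}\sqrt p$ | $\tilde\Theta(G\sqrt S/(M\epsilon))$ |

The first row shows that the proviso in (1) cannot simply be deleted. Take $K=O(M\epsilon)$, as in [8, Theorem 4], and let $S$ satisfy (3) and be polylogarithmic in $M$. The noise in (1) then decays like $M^{-1/2}$ up to logarithms, and for large $M$ the first message violates privacy. Algorithm 1 approaches the level (1), up to logarithms, by spending more noise in its early rounds.

Protecting each single-record step separately, in the manner of [3,4,17], asks for $\sigma\gtrsim L\|\boldsymbol v^s-\tilde{\boldsymbol v}\|$ up to logarithms. Through (4), that approach covers $p\lesssim\rho/(\eta L^2)$, or $S\gtrsim\kappa^2p$. The true critical dimension is larger by the factor $S/\Gamma^2$.

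The $1/M^2$ risk in Theorem 4 improves on the $1/M$ bound of [8], but other algorithms already attain it [10,15]. We have not optimized its dependence on $N$ or $\chi$.

## 6 Conclusions

Variance reduction lowers the privacy noise of a PS-ADMM round to the full-batch level below the dimension $p^*$, and it saves at most logarithmic factors above it. Two questions remain. The impossibility result for arbitrary schedules matches the threshold in $p$, but it has $\kappa$ where the single-round threshold has $\kappa^{4/3}$. Also, our lower bounds are worst-case over smooth convex losses, and special families such as logistic regression may need less noise.

## A Appendix

Put $a=\eta L$ and $b=\eta\rho$. Then $\eta\beta\ge a/2$, and (3) gives

$$a\kappa\le\frac1{C_0r},\qquad bS\ge C_0r,\qquad S\ge(C_0r\kappa)^2,\qquad \Gamma\ge1.$$

We often use the *noise units* $X_s=\boldsymbol v^s/(\eta\sigma)$. In these units, (2) reads $X_s=\phi_s(X_{s-1})+Z_s$. Each $\phi_s$ is *admissible*, meaning that $\phi_s$ is $(1-b)$-Lipschitz and $\phi_s-\mathrm{id}$ is $a$-Lipschitz. Given the anchor, the message is equivalent to

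$$Y=\sum_{s=1}^{S-1}X_s+\gamma X_S.$$

### A.1 Proof of Lemma 1

Write $\|U\|_r=(\mathbb E\|U\|^r)^{1/r}$. If $\mathbb E[U'\mid U]=0$, then

$$\|U+U'\|_r^2\le\|U\|_r^2+(r-1)\|U'\|_r^2.$$

The scalar case is in [18]. The vector case follows by taking inner products with an independent standard Gaussian vector.

Let $X^\star=\boldsymbol v^\star/(\eta\sigma)$ and $E_s=\|X_s-X^\star\|_r$. A step is the sum of an exact gradient step, a centered sampling error and $Z_s$. The exact step contracts toward $X^\star$ by $1-b$. The sampling error has norm at most $2a\|X_{s-1}-X_0\|$, and $\|Z_s\|_r^2\le rp$. Hence

$$E_s^2\le(1-b)^2E_{s-1}^2+8ra^2(E_{s-1}^2+E_0^2)+r^2p\le(1-b)E_{s-1}^2+8ra^2E_0^2+r^2p.$$

It follows that $E_s\le(e^{-bs/2}+\sqrt{8ra\kappa})E_0+r\sqrt{p/b}$. Markov's inequality, in the form $\Pr(\|U\|>e\|U\|_r)\le e^{-r}$, gives (4).

The weights of the iterates in $\boldsymbol x^+$ sum to one. Their absolute values are at most $4/S$ and sum to at most $2$. The triangle inequality for $\|\cdot\|_r$ and Markov's inequality give (5). ∎

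### A.2 Basic Lemmas

**Lemma 2.** *Let each $u_s$ be a measurable function of $Z_1,\dots,Z_{s-1}$, with $\sum_s\|u_s\|^2\le\omega^2$. For every measurable set $E$,*

$$\Pr(Z+u\in E)\le e^{\omega^2/2+\omega\sqrt{2r}}\Pr(Z\in E)+e^{-r}.$$

*The factor is at most $e$ when $\omega\le1/(2\sqrt r)$.*

*Proof.* The triangular map $Z\mapsto Z+u$ preserves Lebesgue measure. The ratio of the Gaussian densities at $Z$ and $Z+u$ is $\exp(\sum\langle u_s,Z_s\rangle+\frac12\sum\|u_s\|^2)$. The martingale $\sum\langle u_s,Z_s\rangle$ exceeds $\omega\sqrt{2r}$ with probability at most $e^{-r}$. Change variables outside this event. ∎

The next lemma hides one altered step. Its proof closes the gap between two trajectories gradually, as in [5,11], and then repairs their sum. Couplings that steer both a state and its time integral appear in [12].

**Lemma 3.** *Fix $X_0$ and admissible maps $\phi_1,\dots,\phi_S$ with output $Y$. Let $Y'$ be the output when $\phi_t$ alone is replaced by an admissible map $\psi$. Put $d_0=\sqrt{S/r}/(150\Gamma)$. For every measurable set $E$,*

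$$\Pr(Y'\in E)\le e^3\Pr(Y\in E)+13e^{-r}+\Pr\big(\|\psi(X_{t-1})-\phi_t(X_{t-1})\|>d_0\big).$$

*Proof.* We regard $Y$ and $Y'$ as functions of the noise and write $\phi_s'$ for the altered sequence. Put $n=\lfloor S/4\rfloor$ and $\tau=\lfloor S/(4\Gamma^2)\rfloor$. Then $\tau\le n$, $d_0\ge1$ and $a\min\{\tau,1/b\}\le\Gamma$. Let $J$ be the last $n$ steps if $t\le S/2$, and the first $n$ steps otherwise. Let $\tilde Z$ be $Z$ with the entries in $J$ set to zero.

*Closing the gap.* Let $\tilde X'$ be the altered trajectory driven by $\tilde Z$. We define $u$ recursively, together with the unaltered trajectory $\tilde X$ driven by $\tilde Z+u$. For steps $t\le s<t+\tau$, let $u_s$ be $\phi_s'(\tilde X'_{s-1})-\phi_s(\tilde X_{s-1})$, clipped to norm $2d_0/\tau$. Otherwise let $u_s=0$. Then $\sum\|u_s\|^2\le4d_0^2/\tau\le1/(4r)$.

Let $\mathcal B$ be the event $\|\psi(\tilde X_{t-1})-\phi_t(\tilde X_{t-1})\|\le2d_0$. On $\mathcal B$, the gap $\|\tilde X_s'-\tilde X_s\|$ is at most $2d_0(1-b)^{s-t}$ for $s\ge t$, and it vanishes for $s\ge t+\tau-1$. Put $H=Y'(\tilde Z)-Y(\tilde Z+u)$ on $\mathcal B$ and $H=0$ elsewhere. Then

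$$\|H\|\le2d_0(\min\{\tau,1/b\}+3)\le8d_0\Gamma/a.$$

Neither $u$ nor $H$ depends on $Z_J$ or on $Z_S$.

*Restoring the noise in $J$.* Put $F(Z)=Y(Z+u)$ and $\zeta=Y'(Z)-F(Z)-H$. The vector $\zeta$ does not depend on $Z_S$. Suppose that $\|\psi(X_{t-1})-\phi_t(X_{t-1})\|\le d_0$.

If $t\le S/2$, then $\mathcal B$ holds and the trajectories merge before $J$, so $\zeta=0$.

If $t>S/2$, restoring $Z_J$ moves every iterate from time $t-1\ge2n$ onward by at most $\Delta=(1-b)^n\sum_{s\le n}\|Z_s\|$. Since $bn\ge C_0r/5$, Markov's inequality gives $\Delta\le S^{-3}$ except with probability $e^{-r}$. In that case $\mathcal B$ holds, because $2\Delta\le d_0$. The contributions to $\zeta$ before time $t$ cancel, so $\|\zeta\|\le2(S+3)\Delta\le1/S$.

It therefore suffices to bound $\Pr(F+H+\bar\zeta\in E)$, where $\bar\zeta$ is $\zeta$ clipped to norm $1/S$.

*Repairing the sum.* Write $J=\{j+1,\dots,j+n\}$. Take weights $\pi_s$ proportional to $\min\{s-j,j+n-s\}$ on $J$, zero elsewhere, and summing to one. They satisfy $\pi_s\le3/n$, $|\pi_s-\pi_{s-1}|\le5/n^2$ and $\pi_S=0$. Let $\hat X$ be the unaltered trajectory driven by $Z+u$. Then $\hat X_s+\pi_sH$ is the trajectory driven by $Z+u+u'$, where

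$$u_s'=\pi_sH-\big[\phi_s(\hat X_{s-1}+\pi_{s-1}H)-\phi_s(\hat X_{s-1})\big].$$

This shift is supported on $J$, so $F(Z)+H=F(Z+u')$. Admissibility gives $\|u_s'\|\le(5/n^2+3a/n)\|H\|\le4a\|H\|/n$. Hence

$$\Big(\sum\|u_s'\|^2\Big)^{1/2}\le\frac{9a\|H\|}{\sqrt S}\le\frac1{2\sqrt r}.$$

*Conclusion.* We apply Lemma 2 three times. Shifting $Z_S$ by $\bar\zeta/\gamma$ compares $F+H+\bar\zeta$ with $F+H$. Conditionally on the noise outside $J$, the shift $u'$ compares $F+H$ with $F$. The shift $u$ compares $F$ with $Y$. The total factor is $e^3$. The additive errors, including the exceptional event for $\Delta$, sum to at most $(2+e+e^2)e^{-r}\le13e^{-r}$. ∎

### A.3 Proof of Theorem 1

The local solutions of neighbors are at most $2G/(M\rho)$ apart. Both are thus within $R'=R+2G/(M\rho)$ of the anchor. We use only this symmetric fact, so it suffices to prove one of the two inequalities.

Fix an event $E$. In hybrid $t$, the term $\nabla f(\tilde{\boldsymbol v})$ is always computed from $D'$. The sampled difference is computed from $D'$ in steps $1,\dots,t$ and from $D$ afterward. Let $P_t$ be the probability of $E$ in this hybrid, so that $P_S$ is its probability on $D'$. Let $Q_t$ be its probability in hybrid $t$, given that step $t$ draws the differing record. Then $P_t-P_{t-1}\le Q_t/M$.

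Compare the run defining $Q_t$ with hybrid $t-1$, using the same indices in all other steps. Their maps differ only at step $t$, and at $X_{t-1}$ they differ by at most

$$\frac1\sigma\min\{4G,\ 2L\|\boldsymbol v^{t-1}-\tilde{\boldsymbol v}\|\}.\tag{6}$$

In case (i), this is at most $d_0$. The same holds in case (ii) if $G\le LR$. Otherwise, note that $\boldsymbol v^{t-1}$ is an iterate of the true run on $D'$. By (4), except with probability $e^{-r}$, the quantity (6) is at most

$$\frac{14LR'}\sigma+6r\sqrt{\frac p{p^*}}\cdot\frac{\sqrt S}\Gamma.$$

The second term is at most $d_0/2$ because $p\le cp^*/r^3$. Since $\Gamma\kappa\le S$, we have $\Gamma LR'/\sqrt S\le2\bar\sigma(LR)$. The first term is therefore at most $d_0/2$ for large $C_1$.

Apply Lemma 3 conditionally on the indices and average. This gives $Q_t\le e^3P_{t-1}+14e^{-r}$. Since $S\le\epsilon M/50$,

$$P_S\le(1+e^3/M)^S\big(P_0+14Se^{-r}/M\big)\le e^{\epsilon/2}(P_0+0.3e^{-r}).$$

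Hybrid $0$ is the run on $D$ with each $Z_s$ shifted by a fixed vector of norm at most $2G/(M\sigma)$. Lemma 2 with $\omega=2G\sqrt S/(M\sigma)\le\epsilon/(4\sqrt r)$ gives $P_0\le e^{\epsilon/2}\Pr_D(E)+e^{-r}$. Thus $\Pr_{D'}(E)\le e^\epsilon\Pr_D(E)+3e^{-r}$. ∎

### A.4 Proof of Theorem 2

We take $\tilde{\boldsymbol v}=\boldsymbol w=0$ and bound $\sigma$ below by each term of $\bar\sigma$ separately.

**The full-batch term.** Let all losses in $D$ be zero, so that $\boldsymbol v^\star(D)=0$. Then $Y=\sum_sc_sZ_s$, where

$$c_s=\sum_{j=s}^{S-1}(1-b)^{j-s}+\gamma(1-b)^{S-s}\le\frac2b,\qquad c_s\ge\frac1{2b}\ \text{ for }s\le\frac S2+1.\tag{7}$$

Let $D'$ contain one linear loss of slope $G$. This shifts $Y$ by at least $G\sqrt S/(8M\sigma)$ standard deviations. A half-space test gives $\frac12\le e^\epsilon\Phi(-G\sqrt S/(8M\sigma))+\delta$, where $\Phi$ is the normal distribution function. Since $\delta\le\epsilon/50$, we get $\sigma\ge cG\sqrt S/(M\epsilon)$.

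**The losses for the second term.** The state in noise units is $(x,y)$ with $y\in\mathbb R$. The losses ignore any remaining coordinates. A function $q$ of $x$ acts as a clock. The common loss pins $y$ near zero except while the clock crosses a short window, and the differing record pushes $y$ during that window. Put

$$\tau=\frac\Gamma a,\quad d=\frac{10^6\sqrt{rS}}\Gamma,\quad \alpha=\frac a{16},\quad B=\frac d\alpha,\quad V=bB,\quad \Delta=\frac{V\tau}7.$$

The definition of $\Gamma$ gives

$$\frac1a\le\tau\le\frac1b,\qquad \tau^{3/2}\le\frac{\sqrt S}a,\qquad d\ge10^6\sqrt{r\tau},\qquad \frac d\Delta\le a\kappa.$$

The *window* is $W=[2B,2B+7\Delta]\subseteq[2B,3B]$, and its *core* is $[2B+\Delta,2B+6\Delta]$. Choose a continuously differentiable, piecewise quadratic $A\ge0$ that is $0$ outside $W$ and $2d$ on the core, with $|A'|\le4d/\Delta$ and $|A''|\le8d/\Delta^2$.

Let $\mathcal H_F$, $\vartheta$ and $\Psi$ be continuously differentiable and vanish on the negative half-line, with

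$$\mathcal H_F'(u)=\min\{\alpha u_+,F\},\qquad \vartheta'(q)=\min\{q_+/B,1\},\qquad \Psi''=\frac{16\alpha d^2}{\Delta^2}\mathbf 1_W.$$

Define

$$U(q,y)=\mathcal H_{2\alpha d}(y-A(q))+\mathcal H_{2\alpha d}(-y-A(q))+\Psi(q),\qquad U_1(q,y)=\mathcal H_d(\vartheta(q)-y).$$

At most one of the first two terms of $U$ is nonzero at any point. Its Hessian is a positive semidefinite rank-one matrix plus a term of absolute value at most $\Psi''$ in the $(q,q)$ entry. Thus $U$ is convex, with Hessian at most $\alpha(1+48d^2/\Delta^2)\le2\alpha$. The derivative $\partial_qU$ is nondecreasing in $q$, vanishes to the left of $W$, and equals $\Psi'$ to its right. Hence

$$0\le\partial_qU\le112\alpha d^2/\Delta\le(a\kappa)^2V.\tag{8}$$

We use one of two clocks.

- For (i), let $x\in\mathbb R$, $q=x$ and $h=U(q,y)-6Vx$.
- For (ii), let $x\in\mathbb R^{p'}$ with $p'=\lceil49bB^2\rceil+1$, $q=\|x\|$ and $h=U(q,y)$. This fits in dimension $p\ge Crp^*$, because $bB^2=256\cdot10^{12}\,rp^*$.

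In both cases put $h'=h+U_1(q,y)$. The functions $h$ and $h'$ are convex, since $U$ and $U_1$ are convex and nondecreasing in $q$. In case (ii), the tangential curvature $\partial_qU/q$ is at most $\alpha$ by (8). The term $U_1$ has Hessian at most $2\alpha+d/B=3\alpha$. So both functions are $5\alpha$-smooth, and $5\alpha\le\eta\beta$. They are also $50d$-Lipschitz, as $V\le8d$.

The rescaling $l(\boldsymbol v)=\eta\sigma^2h(\boldsymbol v/(\eta\sigma))$ therefore gives valid records whenever $50d\sigma\le G$. Let $D$ consist of $M$ copies of $h$, and let $D'$ replace one copy by $h'$. Since $\nabla h(0)=\nabla h'(0)$, the anchor terms in (2) cancel on both datasets.

In case (ii), $\boldsymbol v^\star=0$ for both datasets. In case (i), strong convexity gives $\|\boldsymbol v^\star\|\le6B\eta\sigma=96d\sigma/L$. We show below that the two messages are not $(\epsilon,\delta)$-close. It follows that privacy forces $96d\sigma>\min\{G,LR\}$ in case (i) and $50d\sigma>G$ in case (ii), as claimed.

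**The clock.** The *null run* uses $h$ in every step. The *marked run* uses $h'$ only in step $t_0$, where $t_0-1$ is the first time at which $q\ge2B+3\Delta$. In a step that uses $h$,

$$\min\{q_{t-1},4B\}+V\le\mathbb E[q_t\mid\text{past}]\le\max\{q_{t-1},B\}+26V.\tag{9}$$

In case (i), this holds because the conditional mean is $(1-b)q_{t-1}+6V-\partial_qU$.

In case (ii), $q_t=\|m+Z\|$ with $Z$ standard Gaussian in $\mathbb R^{p'}$ and $\|m\|=(1-b)q_{t-1}-\partial_qU$. This norm has variance at most one, so its squared mean lies between $\|m\|^2+p'-1$ and $\|m\|^2+p'$. With $\bar q=\min\{q_{t-1},4B\}$, we have $\|m\|\ge\bar q-5V$. Therefore

$$\|m\|^2+p'-1\ge\bar q^2-40VB+49VB\ge(\bar q+V)^2.$$

The upper bound in (9) follows from $\|m\|\le q_{t-1}$ and $p'\le51VB$.

The marked step changes the conditional mean by at most $d$. By Gaussian concentration, the innovations $q_t-\mathbb E[q_t\mid\text{past}]$ are conditionally $1$-subgaussian. So are the $y$-coordinates $Z_t^y$ of the noise. In either run, except with probability $4S^2e^{-r}\le M^{-2}$, every sum of $n$ consecutive terms of either sequence has absolute value at most $\sqrt{2rn}$. We work on this event.

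Since $d^2\ge r\kappa$, we have $\sqrt{2rn}\le Vn/2+r/V\le Vn/2+d$. For $s<t$, sum the lower bound in (9) from the last time in $[s,t)$ at which $q>4B$, or from $s$ if there is none. Sum the upper bound likewise from the last time at which $q<B$. This gives

$$\min\Big\{q_s+\frac{V(t-s)}2,\ 4B\Big\}-2d\ \le\ q_t\ \le\ \max\{q_s,B\}+27V(t-s)+2d.$$

Recall that $V\tau=7\Delta$, that $d/\Delta$ is small and that $\tau$ is large. We obtain three facts.

1. Any two times with $q\in W$ differ by at most $4\tau$, so there are at most $5\tau$ of them.
2. The marked step occurs, with $t_0\le10/b$. In particular $t_0+\tau\le S$.
3. The clock lies in the core for $t_0-1\le t\le t_0+\tau/400$. For this, use the lower bound from $s=t_0-1$ and the upper bound from $s=t_0-2$.

**The leaking coordinate.** As long as $|y_{t-1}|\le2d$,

$$y_t=(1-b-\alpha_t)y_{t-1}+Z_t^y+d\,\mathbf 1\{\text{step }t\text{ is marked}\},$$

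where $\alpha_t\in[0,\alpha]$. Here $\alpha_t=\alpha$ if $q_{t-1}\notin W$, and $\alpha_t=0$ if $q_{t-1}$ is in the core. The push is exactly $d$ because $\vartheta(q)-y\ge B$ at the marked step.

Put $\Pi_{s,t}=\prod_{s<j\le t}(1-b-\alpha_j)$ and $n_t=\sum_{s=1}^t\Pi_{s,t}Z_s^y$. Then $y_t=n_t$, except that the marked run adds $d\,\Pi_{t_0,t}$ for $t\ge t_0$.

The weights $\Pi_{s,t}$ increase to $1$ as $s$ increases. Summation by parts therefore writes $n_t$ as a convex combination of the sums $\sum_{j=s}^tZ_j^y$, with mean length $\sum_s\Pi_{s,t}$. By Fact 1 this length is at most $5\tau+1/\alpha\le21\tau$. Jensen's inequality gives

$$|n_t|\le\sqrt{42r\tau}\le d.$$

By induction, $|y_t|\le2d$ holds throughout.

Summing the recursion for $n_t$ gives

$$(b+\alpha)\sum_{t<S}n_t=\sum_{t\le S}Z_t^y-n_S+\sum_{t\le S}(\alpha-\alpha_t)n_{t-1}.$$

Using Fact 1 again,

$$\Big|\sum_{t<S}n_t+\gamma n_S\Big|\le\frac{\sqrt{2rS}}\alpha+\Big(\frac1\alpha+5\tau+4\Big)\sqrt{42r\tau}\le\frac{200\sqrt{rS}}a.$$

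By Facts 2 and 3, the marked step adds at least $d\tau/800=1250\sqrt{rS}/a$ to the $y$-coordinate of $Y$. Let $E$ be the event that this coordinate exceeds $200\sqrt{rS}/a$. Then $\Pr_D(E)\le M^{-2}$.

On $D'$, the indices are independent of the noise, which determines $t_0$. The differing record is drawn at $t_0$ and at no other step with probability $\frac1M(1-\frac1M)^{S-1}\ge\frac1{eM}$. Hence

$$\Pr_{D'}(E)\ge\frac{1-M^{-2}}{eM}>e^\epsilon\Pr_D(E)+\delta.\qquad∎$$

### A.5 Proof of Theorem 3

Call round $k$ *valid* if the anchor is within $R_i^k$ of the local solution. Round $0$ is valid because $\|\boldsymbol v^\star-\boldsymbol w\|\le G/\rho$. In a valid round, except with probability $e^{-r}$, (5) bounds the error of the message by

$$\frac\theta2R_i^k+6C_1r^{3/2}\sqrt{p/p^*}\,R_i^k+\nu\le\theta R_i^k+\nu.$$

The local solution is a $1$-Lipschitz function of the center, so the next round is then valid too. A union bound over rounds and providers proves the accuracy claim.

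For privacy, fix neighbors $D,D'$ of provider $i$. Consider the process that uses $D'$ in rounds that are valid for $D'$ and uses $D$ otherwise. Its transcript is within total variation $Ke^{-r}$ of the transcript on $D'$. By Theorem 1, after every history its next message is $(\epsilon/(4\sqrt{Kr}),3e^{-r})$-close to the message on $D$. The other parties learn about provider $i$ only through its messages. Advanced composition with $\delta'=e^{-r}$ gives

$$\Pr_{D'}(E)\le e^\epsilon\Pr_D(E)+(4K+1)e^{-r},$$

and the last term is at most $\delta$. ∎

### A.6 Proof of Theorem 4

We work on the accuracy event of Theorem 3. Part (i) follows from $R^{k+1}=R^k/2+\nu$.

For (ii), stack the providers' variables in $\mathbb R^{Np}$. Let $\mathcal F(\boldsymbol x)=\sum f_i(\boldsymbol x_i)$, and let $\mathcal G$ be $\frac\mu2\|\cdot\|^2$ plus the indicator of consensus. Write $J_{\mathcal F},J_{\mathcal G}$ for the proximal maps of $\mathcal F/\rho$ and $\mathcal G/\rho$. With $\boldsymbol y^k=\boldsymbol z^k+\boldsymbol\lambda^k/\rho$, the updates give

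$$\boldsymbol z^k=J_{\mathcal G}\boldsymbol y^k,\qquad \boldsymbol w^k=(2J_{\mathcal G}-I)\boldsymbol y^k,\qquad \boldsymbol y^{k+1}=T\boldsymbol y^k+\boldsymbol e^k.$$

Here $T=I-J_{\mathcal G}+J_{\mathcal F}(2J_{\mathcal G}-I)$, and $\boldsymbol e^k$ is the error of the messages. The map $2J_{\mathcal G}-I$ is nonexpansive and $T$ is firmly nonexpansive [14]. At the fixed point $\boldsymbol y^*=\boldsymbol z^*+\boldsymbol\lambda^*/\rho$, this means

$$\|T\boldsymbol y-\boldsymbol y^*\|^2\le\|\boldsymbol y-\boldsymbol y^*\|^2-\|\boldsymbol q\|^2,\qquad \boldsymbol q=T\boldsymbol y-\boldsymbol y.$$

Put $\boldsymbol z=J_{\mathcal G}\boldsymbol y$ and $\boldsymbol\lambda=\rho(\boldsymbol y-\boldsymbol z)$. The optimality conditions give $\boldsymbol\lambda\in\partial\mathcal G(\boldsymbol z)$ and $\nabla\mathcal F(\boldsymbol z+\boldsymbol q)+\boldsymbol\lambda=-\rho\boldsymbol q$. Hence $\|\nabla\mathcal F(\boldsymbol z)+\boldsymbol\lambda\|\le L\|\boldsymbol q\|$. Strong convexity and smoothness now yield

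$$\|\boldsymbol z-\boldsymbol z^*\|\le L\|\boldsymbol q\|/\mu,\qquad \|\boldsymbol\lambda-\boldsymbol\lambda^*\|\le L\|\boldsymbol q\|+\beta\|\boldsymbol z-\boldsymbol z^*\|.$$

So $\|\boldsymbol y-\boldsymbol y^*\|\le\chi\|\boldsymbol q\|$, and $T$ contracts toward $\boldsymbol y^*$ by $1-\alpha$, where $\alpha=1/(2\chi^2)$.

Let $\Delta_k=\|\boldsymbol y^k-\boldsymbol y^*\|$, $R_k=(\sum_i(R_i^k)^2)^{1/2}$ and $E_k=\theta R_k+\sqrt N\nu$. Then $\|\boldsymbol e^k\|\le E_k$ and $\|\boldsymbol w^{k+1}-\boldsymbol w^k\|\le\Delta_k+E_k$. Therefore

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+E_k,\qquad R_{k+1}\le\Delta_k+2E_k.$$

Since $\theta=\alpha/8$, the quantity $\Lambda_k=\Delta_k+\frac\alpha2R_k$ satisfies $\Lambda_{k+1}\le(1-\frac\alpha2)\Lambda_k+2\sqrt N\nu$. Also $\Lambda_0\le\sqrt N(G/\mu+2G/\rho)$, and the server's iterate is within $\Lambda_K/\sqrt N$ of $\boldsymbol x^*$. Unrolling the recursion proves (ii). ∎

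### A.7 Proof of Theorem 5

Let all losses in $D$ be zero. In $D'$, give provider $i$ one Huber loss, whose gradient is $\beta\boldsymbol v$ clipped to norm $G$. The solution is $0$ in both cases, and the hard instance is $D'$. Fix a round, and let $\mathcal B$ be the public event

$$\|\tilde{\boldsymbol v}\|\le\frac G{4L},\qquad \|\boldsymbol w\|\le\frac G{4L},\qquad \sigma\sqrt{\eta p/\rho}\le\frac G{8L}.$$

Condition on a history in $\mathcal B$. On $D$, the output $Y$ is Gaussian with covariance $\Sigma I$, where $\Sigma=\sum c_s^2\in[S/(8b^2),4S/b^2]$ by (7).

On $D'$, suppose that the Huber record is drawn only at step $t=\lfloor S/2\rfloor$. The mean of $\boldsymbol v^{t-1}$ is a convex combination of $\tilde{\boldsymbol v}$ and $\boldsymbol w-\beta\tilde{\boldsymbol v}/(M\rho)$, so its norm is at most $G/(2L)$. The total variance of $\boldsymbol v^{t-1}$ is at most $\sigma^2\eta p/\rho$. With probability at least $15/16$ it therefore lies in the quadratic region, where step $t$ is affine with slope $1-a$.

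On this event $Y=m+\sum c_s'Z_s$, where $m$ is determined by the history and $c_s'\ge0$. We have $c_s'=c_s$ for $s\ge t$, and

$$c_s-c_s'=(a-b)(1-b)^{t-1-s}c_t\qquad\text{for }s<t.$$

With $\Sigma'=\sum c_s'^2$, (7) gives

$$\Sigma-\Sigma'\ge\sum_{s<t}c_s(c_s-c_s')\ge\frac a{16b^3},\qquad\text{so}\qquad 1-\frac{\Sigma'}\Sigma\ge\frac\kappa{64S}.$$

Let $E$ be the event that $\mathcal B$ holds and $\|Y-m\|^2\le p(\Sigma+\Sigma')/2$. Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. Also, $\Pr(|\chi_p^2/p-1|\ge x)\le2e^{-px^2/8}$ for $0<x\le1$. Since $p\ge Cr(S/\kappa)^2$, these facts give

$$\Pr_D(E)\le e^{-r},\qquad \Pr_{D'}(E)\ge\frac{\Pr_{D'}(\mathcal B)}{2eM}.$$

Privacy then implies $\Pr_{D'}(\mathcal B)\le1/10$.

If one of the first two conditions of $\mathcal B$ fails, the claimed bound holds. Suppose that the third fails. With probability at least $49/50$ the Huber record is not drawn, and the message is Gaussian with covariance $(\eta\sigma/S)^2\Sigma I$. With probability at least $9/10$, its norm is then at least

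$$\frac{\eta\sigma\sqrt{p\Sigma}}{2S}\ge\frac{cG}{L\sqrt{\eta\rho S}}.$$

The three failure probabilities sum to less than $1/2$. ∎
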